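# A DEFLATED NEWTON METHOD WITHOUT SECOND ORDER CONDITIONS FOR ANALYTIC SEMILINEAR OPTIMAL CONTROL PROBLEMS WITH BOX AND VOLUME CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a semilinear elliptic equation under the constraints $0\le u\le1$ and $\int u=m$. Amstutz and Laurain proved local superlinear convergence of a semismooth Newton method for the regularized optimality system under a convexity condition. For real analytic nonlinearities we remove this condition, and assume no second order condition, error bound or isolatedness in its place. For their smooth regularization, a fixed regularization parameter and every $L^2$ target, a deflated Newton method converges quadratically near every solution. A globalized version reaches the residual $\delta$ from any admissible control with $O(\log\log(1/\delta))$ linear systems. The local result extends to their two nonsmooth regularizations, and to the unregularized problem with an $L^4$ target, if the switching set is a regular interior hypersurface near which the target is analytic. For the smooth regularization and all but finitely many volumes, the unmodified Newton method converges locally quadratically at one solution at least.

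*2020 Mathematics Subject Classification.* 35J61, 49K20, 49M15, 65J15.

*Key words and phrases.* optimal control, semilinear equation, semismooth Newton method, singular solution, deflation, volume constraint.

## 1. INTRODUCTION

We are concerned with Newton-type methods for the problem
$$\min_{u\in U_{ad}}f(u):=\frac12\int_D(y(u)-y^\dagger)^2,\qquad Ay(u)+\psi(y(u))=u,\tag{1.1}$$
where $A$ is the negative Dirichlet Laplacian on $D\subset\mathbb R^N$, $N\in\{2,3\}$, $\psi$ is nondecreasing, and
$$U:=\{u\in L^2(D):0\le u\le1\},\qquad U_{ad}:=\Big\{u\in U:\int_Du=m\Big\},\qquad0<m<|D|.$$
Amstutz and Laurain [3] replace the optimality conditions by a regularized equation $\Phi(\zeta)=0$ and solve it by the semismooth Newton method [12]
$$\zeta_{i+1}=\zeta_i-D\Phi(\zeta_i)^{-1}\Phi(\zeta_i).\tag{1.2}$$
Their main result [3, Theorem 4.8] is the local superlinear convergence of (1.2) for a fixed regularization parameter $\varepsilon>0$. It requires three bounded derivatives of $\psi$ and the condition
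$$1+\psi''(y(u))\,p(u)\ge\gamma>0\qquad\forall u\in U,\tag{1.3}$$
where $p(u)$ is the adjoint state. This condition makes $f$ convex.

Later work on related problems has relaxed these requirements. Casas and Mateos [6] assume a no-gap second order sufficient condition and strict complementarity. D. Wachsmuth [19] globalizes the method for strongly convex problems. D. and G. Wachsmuth [20] treat bang-bang problems without regularization, when the switching set is regular and the linearized system is invertible. Nonisolated solutions are allowed in Levenberg–Marquardt type methods, under a local error bound [21] or under a Polyak–Łojasiewicz inequality and further local assumptions [1, 2]. In all these settings the distance to the solution set is bounded by a multiple of the residual. Such a bound can fail for (1.1), already for $\psi(t)=e^t-1$ (Proposition 4.8).

The purpose of this paper is to obtain fast convergence with no hypothesis of this kind. We assume that $\psi$ is real analytic, as are both nonlinearities tested in [3]. We introduce a deflated Newton step, which consists of a fixed number of semismooth Newton steps for a finite rank modification of $\Phi$ and of finite dimensional linear algebra. For the smooth regularization used in the computations of [3], every $\varepsilon>0$ and every $y^\dagger\in L^2(D)$, we prove the following.

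- If its integer parameter is large enough, the deflated iteration converges q-quadratically near *every* solution, including singular and nonisolated ones (Theorem 4.5).
- A globalized version finds this parameter by itself. It converges q-quadratically to a solution from every admissible control, and needs $O(\log\log(1/\delta))$ linear systems for the residual $\delta$, uniformly in the initial control (Theorem 5.1).
- For all but finitely many $m$, the unmodified iteration (1.2) converges locally quadratically at one solution at least (Theorem 4.7).

The first statement also holds for the two nonsmooth regularizations of [3], one of which is Tikhonov's, if the switching set is a regular interior hypersurface near which $y^\dagger$ is analytic. The second holds for them if this is true at every solution. Under the same switching assumption, and for $y^\dagger\in L^4(D)$, the first statement holds in suitable spaces for $\varepsilon=0$ (Theorem 4.6). The key point in these cases is that a finite dimensional reduction of the equation is analytic although $\Phi$ is not.

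The constants depend on $\varepsilon$, and the limit of the global algorithm is a stationary point which need not be a minimizer. For nonanalytic $\psi$ our results apply only after $\psi$ has been regularized as well (Section 4.6). They therefore do not contain [3, Theorem 4.8] for such $\psi$, nor for nonsmooth regularizations with irregular switching sets.

Deflation originates in the study of polynomial systems [17, 15]; isolated zeros of analytic systems are treated in [8]. The construction of Section 3.1 is a variant of Lecerf's [14], and its use at nonisolated zeros follows the idea of isosingular sets of Hauenstein and Wampler [11]. Bordering a singular operator is classical [10], and so is the straightening of a free boundary by a change of variables [13]. Theorem 4.7 relies on the continuation argument of Dancer [7]; see also [5].

Section 2 recalls the optimality system. Section 3 defines the deflated step and proves its convergence under two abstract hypotheses, which are verified for (1.1) in Section 4. Globalization is the subject of Section 5.

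## 2. PROBLEM STATEMENT AND OPTIMALITY CONDITIONS

The following is assumed throughout.

**Assumption 2.1.** The domain $D$ is bounded, and convex or of class $\mathcal C^2$. The function $\psi:\mathbb R\to\mathbb R$ is nondecreasing and real analytic, and $y^\dagger\in L^2(D)$.

We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(D)$, and $\|\cdot\|$ for its norm and for product norms. The letters $c,C$ denote generic positive constants. Let $Y:=(H^2\cap H_0^1)(D)$, which embeds compactly in $C(\bar D)$. We set
$$B(y):=A+\psi'(y),\qquad p(u):=B(y(u))^{-1}(y^\dagger-y(u)).$$

**Lemma 2.2.** *The maps $u\mapsto y(u)$ and $u\mapsto p(u)$ are bounded and Lipschitz from $U$ to $Y$. We have $f'(u)=-p(u)$ and, with $y=y(u)$, $p=p(u)$,*
$$f''(u)=H(u):=B(y)^{-1}[1+\psi''(y)p]B(y)^{-1}.$$
*There is a constant $C_0$ such that*
$$|\langle H(u)v,v\rangle|\le C_0\|A^{-1}v\|^2\qquad\forall u\in U,\ v\in L^2(D).\tag{2.1}$$

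*Proof.* By the comparison principle, $|y(u)|\le(1+|\psi(0)|)A^{-1}1$ on $U$. We may thus alter $\psi$ outside a compact interval so that its first three derivatives are bounded. The bounds and formulas are then those of [3, Lemmas 4.1, 4.2 and (4.16)], which do not use (1.3). The identity $B(y)^{-1}=(I-B(y)^{-1}\psi'(y))A^{-1}$ gives (2.1). $\square$

We put $L:=\sup_U\|H(u)\|$. The first order conditions for (1.1) state that, for some $\lambda\in\mathbb R$, $u=1$ where $\lambda-p(u)<0$ and $u=0$ where $\lambda-p(u)>0$. For $\varepsilon>0$, the three regularizations of [3] replace this relation by $T(u,\lambda-p)=0$, where $T(s,t)=d(t)(s-\theta(t))$ is given by the following table.

| | $d(t)$ | $\theta(t)$ | $b(s)$ | $\Sigma$ |
|---|---|---|---|---|
| $T_{(1)}$ | $\varepsilon$ | $\min(1,\max(0,\frac12-\frac t\varepsilon))$ | $\frac\varepsilon2(s-\frac12)^2$ | $\{\pm\frac\varepsilon2\}$ |
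| $T_{(2a)}$ | $\sqrt{\varepsilon^2+t^2}$ | $-\min(0,t)/d(t)$ | $-\varepsilon\sqrt{1-s^2}$ | $\{0\}$ |
| $T_{(2b)}$ | $\sqrt{\varepsilon^2+t^2}$ | $\frac12-\frac{t}{2d(t)}$ | $-\varepsilon\sqrt{s(1-s)}$ | $\emptyset$ |

In each case $\theta$ is analytic outside $\Sigma$, $0\le-\theta'\le1/\varepsilon$, and $\theta'<0$ where $0<\theta<1$. At the points of $\Sigma$ we give $\theta'$ any fixed value in $[-1/\varepsilon,0]$. Moreover $b''\ge\varepsilon$, and $\theta(t)$ minimizes $s\mapsto ts+b(s)$ on $[0,1]$. The regularized cost is $F(u):=f(u)+\int_Db(u)$.

Let $\mathcal E:=L^2(D)\times Y\times Y\times\mathbb R$ and $\mathcal F:=L^2(D)^3\times\mathbb R$. For $\zeta=(u,y,p,\lambda)\in\mathcal E$ we define
$$\Phi(\zeta):=\Big(T(u,\lambda-p),\ B(y)p+y-y^\dagger,\ Ay+\psi(y)-u,\ \int_Du-m\Big)\in\mathcal F.\tag{2.2}$$
A *solution* is a zero of $\Phi$.

Let $t_m$ be defined by $\theta(t_m)=m/|D|$. For $u\in U_{ad}$ there is, by continuity, a number $\lambda(u)$ such that $\tilde u:=\theta(\lambda(u)-p(u))$ belongs to $U_{ad}$. As $D$ is connected, $\tilde u$ takes the value $m/|D|$. Hence $\lambda(u)$ is unique and
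$$|\lambda(u)-t_m|\le\|p(u)\|_{L^\infty}.\tag{2.3}$$
We set $\zeta[u]:=(u,y(u),p(u),\lambda(u))$. The solutions are exactly the points $\zeta[u]$ with $\tilde u=u$.

**Lemma 2.3.** (a) *For $u\in U_{ad}$ and $0\le t\le1$,*
$$F(u+t(\tilde u-u))\le F(u)-\tfrac t2(\varepsilon-Lt)\|\tilde u-u\|^2.$$

(b) *If $\|\tilde u_j-u_j\|\to0$, a subsequence of $\zeta[u_j]$ converges in $\mathcal E$ to a solution. This remains true if the volume of $u_j$ varies and tends to $m$.*

(c) *The set of solutions is nonempty and compact.*

*Proof.* The function $\tilde u$ minimizes the $\varepsilon$-strongly convex functional $v\mapsto\int_Db(v)-\langle p(u),v\rangle$ on $U_{ad}$. Its value at $\tilde u$ is thus below its value at $u$ by at least $\frac\varepsilon2\|\tilde u-u\|^2$. Convexity of $b$ and Taylor's formula for $f$ give (a).

By Lemma 2.2 and (2.3), a subsequence of $\lambda(u_j)$ converges, and $p(u_j)$ converges uniformly along a further one. Then $\tilde u_j$, and therefore $u_j$, converge in $L^2(D)$. Lemma 2.2 now yields (b), and with it compactness. Finally, $F$ has a minimizer $u$ on $U_{ad}$ by the direct method, and $\tilde u=u$ by (a). $\square$

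## 3. SOLUTION STRATEGY

### 3.1. Deflation in finite dimension

Let $\varphi$ be a smooth $\mathbb R^n$-valued map near $\xi\in\mathbb R^n$, and let $k\ge1$ be an integer. For a local diffeomorphism $G$ we write
$$\partial_G^\alpha\varphi:=\big(\partial^\alpha(\varphi\circ G^{-1})\big)\circ G.$$
We order the pairs $(\alpha,j)\in\mathbb N^n\times\{1,\dots,n\}$ once and for all so that $|\alpha|$ is nondecreasing. Starting from $G=\mathrm{id}$ and $I=\{1,\dots,n\}$, we repeat the following operations.

1. Find the first pair $(\alpha,j)$ such that $\alpha$ is supported in $I$, $1\le|\alpha|\le k$ and $|\partial_G^\alpha\varphi_j(\xi)|>1/k$. If there is none, stop.
2. Let $i$ be the least index with $\alpha_i>0$, and let $\beta$ be $\alpha$ with its $i$-th entry lowered by one. Replace $G_i$ by $\partial_G^\beta\varphi_j$ and remove $i$ from $I$.

A replacement multiplies $\det DG(\xi)$ by the *pivot* $\partial_G^\alpha\varphi_j(\xi)$, so $G$ remains a local diffeomorphism. The procedure stops after at most $n$ replacements. We then put $G^\flat_i:=G_i$ for $i\notin I$, $G^\flat_i:=0$ for $i\in I$, and
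$$R_k(\varphi,\xi):=\xi-DG(\xi)^{-1}G^\flat(\xi).$$
Each replacement raises the order of the derivatives of $\varphi$ occurring in $G$ by at most $k-1$. Hence $R_k(\varphi,\xi)-\xi$ depends only on the $nk$-jet of $\varphi$ at $\xi$. For a given sequence of selected pairs, this vector and all tested quantities are rational functions of the jet, whose denominators are products of pivots.

**Lemma 3.1.** *Let $\varphi$ be analytic near $\bar\xi$, with $\varphi(\bar\xi)=0$. There are an integer $k_0$ and a set $M$ with $\bar\xi\in M\subset\varphi^{-1}(0)$, diffeomorphic to a closed ball or reduced to a point, with the following property. For each $k\ge k_0$ there are $c,C>0$ such that, if $|\xi-\bar\xi|\le c$ and the polynomial map $P$ satisfies*
$$|\partial^\gamma(P-\varphi)(\xi)|\le\tau\le c\qquad\text{for }|\gamma|\le nk,$$
*then $\xi^+:=R_k(P,\xi)$ satisfies*
$$|\xi^+-\xi|\le C(\operatorname{dist}(\xi,M)+\tau),\qquad\operatorname{dist}(\xi^+,M)\le C(\operatorname{dist}(\xi,M)^2+\tau).$$

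*Proof.* Run the procedure for $\varphi$ at $\bar\xi$, with threshold $0$ and no upper bound on $|\alpha|$. Each new component vanishes at $\bar\xi$: if $\beta=0$ because $\varphi(\bar\xi)=0$, and otherwise because $(\beta,j)$ precedes $(\alpha,j)$. For the final $G$ and $I$, the set $\{G^\flat=0\}$ is therefore an analytic manifold through $\bar\xi$, with coordinates $(G_i)_{i\in I}$. By the stopping rule, all derivatives of the restriction of $\varphi$ to this manifold vanish at $\bar\xi$. By analyticity, $\varphi$ vanishes on a small closed coordinate ball $M$ of the manifold, centered at $\bar\xi$.

Choose $k_0$ such that all selected pairs have $|\alpha|\le k_0$ and all pivots have modulus greater than $1/k_0$. For $k\ge k_0$, the procedure with parameter $k$ at $\bar\xi$ selects the same pairs. It performs finitely many tests, and each tested quantity is either zero or of modulus greater than $1/k$. The decisions are consequently the same for all nearby jets. On these jets $R_k$ is smooth, so that
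$$|R_k(P,\xi)-R_k(\varphi,\xi)|\le C\tau.$$
Now $R_k(\varphi,\xi)$ is the Newton iterate, from $\xi$, for the regular equation $G(\cdot)=G(\xi)-G^\flat(\xi)$. The solution $\xi^\sharp$ of this equation lies in $M$, and $|\xi^\sharp-\xi|\le C|G^\flat(\xi)|\le C\operatorname{dist}(\xi,M)$. The estimate $|R_k(\varphi,\xi)-\xi^\sharp|\le C|\xi-\xi^\sharp|^2$ concludes the proof. $\square$

### 3.2. The deflated Newton step

In this subsection $\mathcal E$ and $\mathcal F$ are arbitrary Banach spaces. We are given $\Pi\in\mathcal L(\mathcal E,\mathbb R^n)$ and maps $\Phi_\xi$, $\xi\in\mathbb R^n$, such that $\Phi(\zeta)=\Phi_{\Pi\zeta}(\zeta)$. We denote by $\mathcal N_\xi(\zeta):=\zeta-D\Phi_\xi(\zeta)^{-1}\Phi_\xi(\zeta)$ the semismooth Newton step for $\Phi_\xi$.

Fix $k\ge1$. Let $K:=nk+1$, and let $\nu$ be the least integer with $(5/4)^\nu\ge K+1$. The lattice $\Lambda:=\{\gamma\in\mathbb N^n:|\gamma|\le K\}$ is unisolvent for polynomials of degree at most $K$. If $\Phi(\zeta)=0$ we set $\mathcal D_k(\zeta):=\zeta$. Otherwise $\mathcal D_k(\zeta)$ is computed as follows.

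1. Set $r:=\|\Phi(\zeta)\|$ and $\xi:=\Pi\zeta$.
2. Compute the polynomial map $P$ of degree at most $K$ such that $P(\xi')=\xi'-\Pi\mathcal N_{\xi'}^\nu(\zeta)$ for all $\xi'\in\xi+r\Lambda$.
3. Set $\xi^+:=R_k(P,\xi)$ and $\mathcal D_k(\zeta):=\mathcal N^\nu_{\xi^+}(\zeta)$.

Here $\mathcal N^\nu$ means $\nu$ consecutive steps. One deflated step thus solves at most $\nu(\#\Lambda+1)$ Newton systems and uses no higher derivative of $\Phi$. For $n=0$ it reduces to $\nu$ steps of (1.2).

Let $\Phi(\bar\zeta)=0$ and $\bar\xi:=\Pi\bar\zeta$. We use two hypotheses.

**(H1)** Near $(\bar\xi,\bar\zeta)$ the map $(\xi,\zeta)\mapsto\Phi_\xi(\zeta)$ is Lipschitz and $\mathcal N_\xi(\zeta)$ is defined. There is a Lipschitz map $\xi\mapsto\zeta(\xi)$ with $\zeta(\bar\xi)=\bar\zeta$ and $\Phi_\xi(\zeta(\xi))=0$ such that, near $(\bar\xi,\bar\zeta)$,
$$\|\zeta-\zeta(\xi)\|\le C\|\Phi_\xi(\zeta)\|,\qquad\|\mathcal N_\xi(\zeta)-\zeta(\xi)\|\le C\|\zeta-\zeta(\xi)\|^{5/4}.$$

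**(H2)** The reduced map $\varphi(\xi):=\xi-\Pi\zeta(\xi)$ is analytic near $\bar\xi$.

**Theorem 3.2.** *Assume* (H1) *and* (H2). *There are $k_0$ and a set $\mathcal M\ni\bar\zeta$ of zeros of $\Phi$, which is a Lipschitz image of a closed ball, such that for each $k\ge k_0$ and all $\zeta$ close enough to $\bar\zeta$,*
$$\|\mathcal D_k(\zeta)-\zeta\|\le C\operatorname{dist}(\zeta,\mathcal M),\qquad\operatorname{dist}(\mathcal D_k(\zeta),\mathcal M)\le C\operatorname{dist}(\zeta,\mathcal M)^2.\tag{3.1}$$
*If $\zeta_0$ is close enough to $\bar\zeta$, the iterates $\zeta_{i+1}=\mathcal D_k(\zeta_i)$ converge q-quadratically to some $\zeta_\infty\in\mathcal M$, and $\|\zeta_\infty-\bar\zeta\|\le C\|\zeta_0-\bar\zeta\|$. The constants and neighborhoods may depend on $k$.*

*Proof.* Take $M$ and $k_0$ from Lemma 3.1 and set $\mathcal M:=\zeta(M)$. For $\xi'\in M$ we have $\Pi\zeta(\xi')=\xi'$, hence $\Phi(\zeta(\xi'))=0$. Writing $\sigma:=\operatorname{dist}(\zeta,\mathcal M)$, we deduce that $r\le C\sigma$ and $\operatorname{dist}(\xi,M)\le C\sigma$.

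For the second estimate of (3.1) to cover zeros of $\Phi$ outside $\mathcal M$, the step has to be carried out at these points too. We therefore replace the provisional convention $\mathcal D_k(\zeta)=\zeta$ by the following understanding: the iteration terminates as soon as $r=0$, and (3.1) is asserted for $r>0$. In case of termination, the last iterate takes the place of $\zeta_\infty$. It is a zero of $\Phi$, though possibly not a point of $\mathcal M$.

Let $r>0$. Since $\|\Phi_\xi(\zeta)\|=r$, (H1) gives, for $\xi'$ near $\bar\xi$,
$$\|\zeta-\zeta(\xi')\|\le C(r+|\xi'-\xi|),\qquad\|\mathcal N_{\xi'}^\nu(\zeta)-\zeta(\xi')\|\le C(r+|\xi'-\xi|)^{K+1}.\tag{3.2}$$
Thus $P$ differs on $\xi+r\Lambda$ by $O(r^{K+1})$ from $\varphi$, and hence from the Taylor polynomial of degree $K$ of $\varphi$ at $\xi$. Unisolvence and scaling yield
$$|\partial^\gamma(P-\varphi)(\xi)|\le Cr^{K+1-|\gamma|}\le Cr^2\qquad\text{for }|\gamma|\le nk.$$
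Lemma 3.1 then gives $|\xi^+-\xi|\le C\sigma$ and $\operatorname{dist}(\xi^+,M)\le C\sigma^2$. Using (3.2) with $\xi'=\xi^+$ and the Lipschitz continuity of $\zeta(\cdot)$, we obtain (3.1).

Let $\sigma_i:=\operatorname{dist}(\zeta_i,\mathcal M)$. If $\zeta_0$ is close to $\bar\zeta$, induction shows that $\sigma_{i+1}\le C\sigma_i^2\le\sigma_i/2$ and $\|\zeta_i-\bar\zeta\|\le(1+2C)\|\zeta_0-\bar\zeta\|$. Unless it terminates, the sequence converges to a point $\zeta_\infty$ of the compact set $\mathcal M$, and $\sigma_i\le\|\zeta_i-\zeta_\infty\|\le2C\sigma_i$. The convergence is therefore q-quadratic. $\square$

We stress the qualification made in this proof: (3.1) concerns points with $\Phi(\zeta)\ne0$, and $\zeta_\infty\in\mathcal M$ concerns iterations which do not terminate. From now on, termination at an exact solution counts as q-quadratic convergence, the sequence being continued as a constant.

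## 4. STUDY OF THE SEMILINEAR ELLIPTIC PROBLEM

### 4.1. The bordered system

Let $\varepsilon>0$, and let $e=(e_1,\dots,e_n)$ be polynomials on $\mathbb R^N$. We set $\Pi\zeta=\Pi u:=(\int_De_iu)_{i\le n}$. The map $\Phi_\xi$ is obtained from (2.2) on replacing the argument $\lambda-p$ of $T$ by
$$g:=\lambda-p+e\cdot(\Pi u-\xi).$$
It expresses the optimality conditions for $F(u)+\frac12|\Pi u-\xi|^2$, and $\Phi_{\Pi\zeta}(\zeta)=\Phi(\zeta)$. The operators $D\Phi(\zeta)$ and $D\Phi_\xi(\zeta)$ are obtained by formal differentiation in $\zeta$.

Let $\bar\zeta=(\bar u,\bar y,\bar p,\bar\lambda)$ be a solution, $\bar\xi:=\Pi\bar u$ and $\bar g:=\bar\lambda-\bar p$. We call $e$ *admissible* at $\bar\zeta$ if $D\Phi_{\bar\xi}(\bar\zeta)$ is invertible.

**Assumption 4.1.** The set $\Gamma:=\{x\in\bar D:\bar g(x)\in\Sigma\}$ is contained in $D$, the target $y^\dagger$ is real analytic near $\Gamma$, and $\nabla\bar g\ne0$ on $\Gamma$.

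The gradient is continuous near $\Gamma$ by interior regularity. For $T_{(2b)}$ the set $\Gamma$ is empty, so that *Assumption 4.1 always holds*.

**Lemma 4.2.** (a) *At every solution there is an admissible $e$ with $n=\dim\ker D\Phi(\bar\zeta)$.*

(b) *There is an $e$, depending only on $D$, $\varepsilon$ and $C_0$, which is admissible at all solutions.*

*Proof.* Set $w:=-\theta'(\bar g)\in[0,1/\varepsilon]$. This function is positive on the nonempty open set $\{0<\bar u<1\}$. After its first row is divided by $d(\bar g)$, the operator $D\Phi_{\bar\xi}(\bar\zeta)$ maps $(\delta u,\delta y,\delta p,\delta\lambda)$ to
$$\Big(\delta u+w\,\delta g,\ \ B(\bar y)\delta p+(1+\psi''(\bar y)\bar p)\delta y,\ \ B(\bar y)\delta y-\delta u,\ \ \int_D\delta u\Big),\tag{4.1}$$
where $\delta g:=\delta\lambda-\delta p+e\cdot\Pi\delta u$. This is a compact perturbation of the isomorphism with values $(\delta u,A\delta p,A\delta y-\delta u,\delta\lambda)$. It is therefore Fredholm of index zero.

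An element of the kernel satisfies $\delta p=-H(\bar u)\delta u$ and $\delta u=wv$ with $v=-\delta g$. Thus $\int_Dwv=0$, and $v+H(\bar u)(wv)+e\cdot\Pi(wv)$ equals the constant $-\delta\lambda$ on $\{w>0\}$. As $w\not\equiv0$, this identifies the kernel with the null space of the quadratic form $q(v)+|\Pi(wv)|^2$ on $\{v\in L^2(w):\int_Dwv=0\}$, where
$$q(v):=\int_Dwv^2+\langle H(\bar u)(wv),wv\rangle.\tag{4.2}$$
The form $q$ is represented by the identity plus a compact operator. Its null space $V_0$ is isomorphic to $\ker D\Phi(\bar\zeta)$, by the case $n=0$.

By density of the polynomials, we can choose $n=\dim V_0$ of them such that $v\mapsto\Pi(wv)$ is injective on $V_0$. The Schur complement on $V_0$ of $q(v)+t^2|\Pi(wv)|^2$ is $t^2|\Pi(wv)|^2+O(t^4)$. Hence $te$ is admissible for small $t>0$, which proves (a).

Since $A^{-2}$ is compact and positive, there is an $e$ with $\|C_0A^{-2}-\Pi^*\Pi\|_{\mathcal L(L^2)}\le\varepsilon/2$. By (2.1),
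$$q(v)+|\Pi(wv)|^2\ge\int_Dwv^2-\frac\varepsilon2\|wv\|^2\ge\frac12\int_Dwv^2$$
at every solution. This proves (b). $\square$

**Lemma 4.3.** *If Assumption 4.1 holds and $e$ is admissible, then* (H1) *holds.*

*Proof.* Lipschitz continuity of $(\xi,\zeta)\mapsto\Phi_\xi(\zeta)$ on bounded sets is clear. As $g$ is affine along segments, integration at each point of $D$ gives
$$\Phi_\xi(\zeta')-\Phi_\xi(\zeta)=\int_0^1D\Phi_\xi(\zeta+t(\zeta'-\zeta))(\zeta'-\zeta)\,dt.\tag{4.3}$$
Suppose that a function $g_*$ satisfies
$$|\{\operatorname{dist}(g_*,\Sigma)\le t\}|\le Ct\qquad\forall t>0.\tag{4.4}$$
Since $\theta'$ is bounded, and Lipschitz on each component of $\mathbb R\setminus\Sigma$, we have
$$\|\theta'(g)-\theta'(g_*)\|\le C\|g-g_*\|_{L^\infty}^{1/2}\qquad\text{if }\|g-g_*\|_{L^\infty}\le1.\tag{4.5}$$
The function $\theta'(g)$ enters $D\Phi_\xi(\zeta)$ only through the term $-d(g)\theta'(g)\delta g$, and $\|\delta g\|_{L^\infty}\le C\|\delta\zeta\|$. All other terms are locally Lipschitz in $(\xi,\zeta)$.

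By Assumption 4.1, $\bar g$ satisfies (4.4). Hence $D\Phi_\xi(\zeta)\to D\Phi_{\bar\xi}(\bar\zeta)$ in norm as $(\xi,\zeta)\to(\bar\xi,\bar\zeta)$, and the inverses are uniformly bounded nearby. By (4.3), the map $\zeta\mapsto\zeta-D\Phi_{\bar\xi}(\bar\zeta)^{-1}\Phi_\xi(\zeta)$ is a uniform contraction of a small ball around $\bar\zeta$, for $\xi$ near $\bar\xi$. Its fixed point $\zeta(\xi)$ is Lipschitz in $\xi$ and satisfies the first inequality of (H1).

The adjoint equations show that $A(p(\xi)-\bar p)\to0$ in $L^\infty(D)$ as $\xi\to\bar\xi$. The corresponding function $g(\xi)$ therefore tends to $\bar g$ uniformly on $\bar D$ and in $C^1$ near $\Gamma$. So $g(\xi)$ satisfies (4.4) with a uniform constant, and (4.5) gives
$$\|D\Phi_\xi(\zeta)-D\Phi_\xi(\zeta(\xi))\|\le C\|\zeta-\zeta(\xi)\|^{1/2}.$$
With (4.3) this proves the second inequality of (H1), even with the exponent $3/2$. $\square$

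### 4.2. Analyticity of the reduced map

We use the analytic implicit function theorem in Banach spaces [5, Chapter 4]: the implicit function of an analytic equation with invertible partial derivative is analytic.

**Lemma 4.4.** *If Assumption 4.1 holds and $e$ is admissible, then* (H2) *holds.*

*Proof.* Superposition with an analytic function is analytic on spaces of continuous functions. If $\Gamma=\emptyset$, the map $(\xi,\zeta)\mapsto\Phi_\xi(\zeta)$ is thus analytic near $(\bar\xi,\bar\zeta)$, and the claim follows. If $\Gamma\ne\emptyset$, we move the points of $D$ in such a way that $g$ does not change near $\Gamma$.

*Step 1 (change of variables).* Let $\mathcal O\Subset D$ be an open neighborhood of $\Gamma$ such that $y^\dagger$ is analytic near $\bar{\mathcal O}$. By interior regularity, $\bar u$ is locally Lipschitz in $\mathcal O$ and $\bar y,\bar p\in W^{3,4}_{\rm loc}(\mathcal O)$. Choose $V\in C_c^\infty(\mathcal O,\mathbb R^N)$ and $\chi\in C_c^\infty(\mathcal O,[0,1])$ such that $\chi=1$ on an open set $\mathcal O_0\supset\Gamma$ and $V\cdot\nabla\bar g>0$ on the support of $\chi$. Define
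$$Z:=\{z\in L^2(D):z|_{\mathcal O}\in L^4(\mathcal O)\},\qquad\hat Y:=A^{-1}Z,\qquad W:=W^{2,4}(D).$$
Then $\hat Y$ embeds in $Y\cap W^{2,4}_{\rm loc}(\mathcal O)$, and $W$ is a Banach algebra embedded in $C^1(\bar D)$.

For small $\rho\in W$, the map $X:=\mathrm{id}+\rho V$ is a diffeomorphism of $D$. With $J:=\det DX$, we set
$$A_\rho z:=(A(z\circ X^{-1}))\circ X=-J^{-1}\operatorname{div}(J\,DX^{-1}DX^{-\top}\nabla z).$$
The coefficients depend analytically on $\rho$ in the algebra $W^{1,4}(D)$, and they coincide with those of $A$ outside the support of $V$. Thus $\rho\mapsto A_\rho\in\mathcal L(\hat Y,Z)$ is analytic. So is $\rho\mapsto y^\dagger\circ X\in Z$.

*Step 2 (an analytic system).* For $\hat g$ near $\bar g$ in $C(\bar D)$, let $\Theta(\hat g)$ be equal to $\bar u$ on $\mathcal O_0$ and to $\theta(\hat g)$ elsewhere. The values of $\bar g$ on $\bar D\setminus\mathcal O_0$ stay away from $\Sigma$, so $\Theta$ is analytic with values in $L^\infty(D)$.

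For $(\hat u,\hat y,\hat p,\lambda,\rho)\in Z\times\hat Y\times\hat Y\times\mathbb R\times W$ we put
$$\hat g:=\lambda-\hat p+(e\circ X)\cdot\Big(\int_D(e\circ X)\hat uJ-\xi\Big)$$
and consider the following system in $Z^3\times\mathbb R\times W$:
$$\begin{aligned}\hat u-\Theta(\hat g)&=0,\\ A_\rho\hat p+\psi'(\hat y)\hat p+\hat y-y^\dagger\circ X&=0,\\ A_\rho\hat y+\psi(\hat y)-\hat u&=0,\\ \textstyle\int_D\hat uJ-m&=0,\\ \chi(\hat g-\bar g)+(1-\chi)\rho&=0.\end{aligned}\tag{4.6}$$
It is analytic in the unknowns and in $\xi$. For $\xi=\bar\xi$ it has the solution $(\bar\zeta,0)$.

*Step 3 (invertibility).* We linearize (4.6) at this solution. Set $h:=\delta\rho\,V$ and make the invertible substitution
$$\delta\hat u=\delta u+h\cdot\nabla\bar u,\qquad\delta\hat y=\delta y+h\cdot\nabla\bar y,\qquad\delta\hat p=\delta p+h\cdot\nabla\bar p.$$
It preserves the spaces, by the regularity noted in Step 1.

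For $z\in\{\bar y,\bar p\}$, the derivative of $A_\rho z$ in the direction $\delta\rho$ is $h\cdot\nabla(Az)-A(h\cdot\nabla z)$. Moreover, the integrals of $\operatorname{div}(\bar uh)$ and $\operatorname{div}(e_i\bar uh)$ vanish. Using the equations satisfied by $\bar\zeta$, we find that rows two to four become those of (4.1), and that $\delta\hat g=\delta g+h\cdot\nabla\bar g$. The fifth row is
$$\chi\,\delta g+(\chi V\cdot\nabla\bar g+1-\chi)\,\delta\rho,$$
and it equals $\delta\hat g$ on $\mathcal O_0$. Adding $w\mathbf 1_{\mathcal O_0}$ times this row to the first one, and using $\nabla\bar u=-w\nabla\bar g$, we turn the first row into
$$\delta\hat u+w\,\delta\hat g=\delta u+w\,\delta g.$$

The linearization is now block triangular. One diagonal block is the multiplication by $\chi V\cdot\nabla\bar g+1-\chi$, a strictly positive element of $W$. The other is (4.1), which is invertible from $\mathcal E$ to $\mathcal F$. If its right-hand side lies in $Z^3\times\mathbb R$, then $\delta u$, $A\delta y$ and $A\delta p$ lie in $Z$, because $\delta y$, $\delta p$ and $\delta g$ are bounded. Hence this block is also invertible in the present spaces.

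*Step 4 (conclusion).* System (4.6) has a solution depending analytically on $\xi$. Its last equation gives $\hat g=\bar g$ on $\mathcal O_0$, so that $\hat u=\theta(\hat g)$ on all of $D$. Therefore $(\hat u\circ X^{-1},\hat y\circ X^{-1},\hat p\circ X^{-1},\lambda)$ is a zero of $\Phi_\xi$. As $\xi\to\bar\xi$ it tends to $\bar\zeta$ uniformly, and then in $\mathcal E$ by the state and adjoint equations. By (H1) it coincides with $\zeta(\xi)$. Consequently
$$\Pi\zeta(\xi)=\int_D(e\circ X)\hat uJ,$$
which is analytic in $\xi$. $\square$

### 4.3. Convergence of the deflated Newton algorithm

We can now state the main result. Admissible families $e$ exist by Lemma 4.2.

**Theorem 4.5.** *Let Assumption 2.1 hold, let $\varepsilon>0$, and let $\bar\zeta$ be any solution. If $T$ is $T_{(1)}$ or $T_{(2a)}$, suppose also that Assumption 4.1 holds. Let $e$ be admissible at $\bar\zeta$. Then there is $k_0$ such that, for each $k\ge k_0$ and all $\zeta_0$ in a neighborhood of $\bar\zeta$ in $\mathcal E$, the iteration*
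$$\zeta_{i+1}=\mathcal D_k(\zeta_i)$$
*is well defined and converges q-quadratically to a solution $\zeta_\infty$. Moreover,*
$$\|\zeta_\infty-\bar\zeta\|\le C\|\zeta_0-\bar\zeta\|,\qquad F(u_\infty)=F(\bar u).$$

In particular, if $\bar u$ is a local or global minimizer of $F$ on $U_{ad}$, so is $u_\infty$ when the neighborhood is small enough.

*Proof.* Lemmas 4.3 and 4.4 allow us to apply Theorem 3.2. Only the last equality remains to be shown. The control $u$ of a solution minimizes $v\mapsto\int_Db(v)-\langle p(u),v\rangle$ on $U_{ad}$. By (2.1),
$$F(u')-F(u)\ge-\tfrac{C_0}2\|A^{-1}(u'-u)\|^2\qquad\forall u'\in U_{ad}.$$
Exchanging the roles of two solutions gives $|F(u')-F(u)|\le C\|\zeta'-\zeta\|^2$. Hence $F$ is constant along every Lipschitz curve of solutions.

By (H1), each solution near $\bar\zeta$ is $\zeta(\xi)$ for a zero $\xi$ of $\varphi$ near $\bar\xi$. An analytic set is locally connected by piecewise analytic arcs [16]. Such a zero is thus joined to $\bar\xi$ by a Lipschitz curve in $\varphi^{-1}(0)$, and the equality follows. $\square$

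### 4.4. The unregularized problem

For $\varepsilon=0$ we take $d=1$, $\theta=\mathbf 1_{(-\infty,0)}$, $b=0$ and $\Sigma=\{0\}$. Under Assumption 4.1 the set $\Gamma$ is negligible, so a point satisfying the first order conditions of (1.1) is a zero of (2.2). Also $\Gamma\ne\emptyset$, since $0<m<|D|$. We suppose that $y^\dagger\in L^4(D)$ and use the spaces
$$\mathcal U:=W^{1,4/3}(D)',\qquad\mathcal E_0:=\mathcal U\times W_0^{1,4}(D)\times A^{-1}L^4(D)\times\mathbb R,$$
$$\mathcal F_0:=\mathcal U\times L^4(D)\times W^{-1,4}(D)\times\mathbb R.$$
Integrals of $u$ are understood as duality pairings. Note that $L^2(D)\subset\mathcal U$, and that $A:W_0^{1,4}(D)\to W^{-1,4}(D)$ is an isomorphism; see [9] for convex domains. As in [20], $-\theta'(g)$ stands for the measure $|\nabla g|^{-1}\mathcal H^{N-1}$ on $\{g=0\}$.

**Theorem 4.6.** *Let Assumption 2.1 hold, $\varepsilon=0$ and $y^\dagger\in L^4(D)$. Let $\bar\zeta$ satisfy the first order conditions of (1.1) and Assumption 4.1. Then admissible families $e$ exist, and for each of them the conclusions of Theorem 4.5 hold in $\mathcal E_0$, with $F=f$.*

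*Proof.* *Step 1 (smoothness).* Convergence in $\mathcal E_0$ implies convergence of $g$ in $C(\bar D)$, and in $C^{1,1/4}$ near $\Gamma$. We claim that, for these norms, $g\mapsto\theta(g)\in\mathcal U$ is of class $C^{1,1/4}$ near $\bar g$. The argument is that of [20, Section 3].

By a partition of unity it suffices to consider smooth test functions $\phi$ supported in a box where, after a rotation, $\partial_Ng\ge c$ and $\{g<0\}=\{x_N<\gamma_g(x')\}$. The derivative of $\int\theta(g)\phi$ in the direction $\delta g$ is
$$-\int\Big(\frac{\phi\,\delta g}{\partial_Ng}\Big)(x',\gamma_g(x'))\,dx'.$$
We have $\|\gamma_{g_1}-\gamma_{g_2}\|_{L^\infty}\le C\|g_1-g_2\|_{L^\infty}$. The quotient $\delta g/\partial_Ng$ is $\frac14$-Hölder in $x$ and Lipschitz in $g$. The traces of $\phi$ are bounded in $L^1$ by $C\|\phi\|_{W^{1,4/3}}$, and Hölder's inequality gives
$$\int|\phi(x',\gamma_{g_1})-\phi(x',\gamma_{g_2})|\,dx'\le C\|\gamma_{g_1}-\gamma_{g_2}\|_{L^\infty}^{1/4}\|\phi\|_{W^{1,4/3}}.$$
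The derivative is therefore $\frac14$-Hölder in operator norm, and integration along segments proves the claim. It follows that $(\xi,\zeta)\mapsto\Phi_\xi(\zeta)$ is of class $C^{1,1/4}$. For admissible $e$, (H1) results from the implicit function theorem and the classical estimate for Newton's method.

*Step 2 (admissible families).* The linearization is (4.1), where $w$ is now the nonzero measure $|\nabla\bar g|^{-1}\mathcal H^{N-1}|_\Gamma$. Multiplication by $w$ is bounded from $C(\bar D)$ to $\mathcal U$, so (4.1) is again Fredholm of index zero. The map $v\mapsto B(\bar y)^{-1}(wv)$ is bounded from $L^2(w)$ to $H_0^1(D)$, hence compact into $L^2(D)$. Null vectors of $q(v)+|\Pi(wv)|^2$ are continuous on $\Gamma$, by the equation they satisfy. The identification of the kernel and the proof of Lemma 4.2(a) thus remain valid.

*Step 3 (analyticity).* We pose (4.6) from $\mathcal E_0\times W$ to $\mathcal F_0\times W$; here $\Theta\equiv\bar u$. Functions of $W^{1,4}(D)$ are multipliers of $W^{1,4/3}(D)$, hence of $\mathcal U$ and $W^{-1,4}(D)$. So $A_\rho$ is also analytic in $\mathcal L(W_0^{1,4},W^{-1,4})$, and the system is analytic.

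We have $\bar y\in W^{2,4}_{\rm loc}(\mathcal O)$, $\bar p\in W^{3,4}_{\rm loc}(\mathcal O)$, and $\nabla\bar u=-w\nabla\bar g$ as measures. The substitution in Step 3 of Lemma 4.4 therefore preserves $\mathcal E_0\times W$. The same computation, in the sense of distributions, leads to the same invertible triangular operator.

The analytic solution of (4.6) again gives a zero of $\Phi_\xi$. As $\xi\to\bar\xi$, its control $\bar u\circ X^{-1}$ tends to $\bar u$ in $L^2(D)$, so this zero tends to $\bar\zeta$ in $\mathcal E_0$ by the state and adjoint equations. It equals $\zeta(\xi)$, and (H2) follows. We conclude as in Theorem 4.5. $\square$

### 4.5. Regular and singular solutions

In this subsection $T=T_{(2b)}$ and $\varepsilon>0$, so that $\Phi$ is analytic. A solution is *regular* if $D\Phi$ is invertible there, and *singular* otherwise. At a regular solution the unmodified iteration (1.2) converges locally q-quadratically.

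**Theorem 4.7.** *Let Assumption 2.1 hold, $T=T_{(2b)}$ and $\varepsilon>0$. For all $m\in(0,|D|)$ outside a finite set, the number of regular solutions is finite and odd.*

*Proof.* Let $\mathcal S$ be the set of pairs $(m,\zeta)$ such that $\zeta$ is a solution with volume $m$, and let $\mathcal R\subset\mathcal S$ be the relatively open subset of regular ones. By Lemma 2.3(b), the projection $\mathcal S\to(0,|D|)$ is proper.

*Step 1 (extreme volumes).* We have $|t_m|\to\infty$ as $m\to0$ or $m\to|D|$. By (2.3), for $m$ near these endpoints the functions $g=\lambda-p$ of all solutions take their values in one interval on which $|\theta'|\le1/(2L)$. The form (4.2) is then positive definite. Moreover, two solutions satisfy
$$2L\|u-u'\|^2\le-\langle g-g',u-u'\rangle=\langle p-p',u-u'\rangle\le L\|u-u'\|^2.$$
With Lemma 2.3(c), there is exactly one solution, and it is regular.

*Step 2 (local structure).* Let $(\bar m,\bar\zeta)\in\mathcal S$ and choose an admissible $e$. The reduced map $\varphi(m,\xi)$ is analytic in both variables, and $\xi=\Pi\zeta$ identifies $\mathcal S$ locally with $\{\varphi=0\}$. On this set $D\Phi=D\Phi_\xi\,(I-\partial_\xi\zeta\,\Pi)$. Hence $\mathcal R$ corresponds to the semianalytic set $\{\varphi=0,\ \det\partial_\xi\varphi\ne0\}$.

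This set is locally a graph over $m$, so its dimension is at most one. In a punctured neighborhood of any point, such a set is a finite disjoint union of half-branches with convergent Puiseux expansions [16]. Here these have the form
$$m=\bar m\pm t^a,\qquad\xi=\xi(t),\qquad0<t<t_0,$$
where $\xi(\cdot)$ is analytic near $0$ and the integer $a\ge1$ is minimal. In particular, the points of $\overline{\mathcal R}\setminus\mathcal R$ are isolated, and every point of $\overline{\mathcal R}$ is isolated in its fiber. By properness and Step 1, the set $\overline{\mathcal R}\setminus\mathcal R$ and all fibers of $\overline{\mathcal R}$ are finite. Let $E$ be the projection of $\overline{\mathcal R}\setminus\mathcal R$.

*Step 3 (parity).* Continue a half-branch to small $t<0$. By analyticity, $\varphi$ still vanishes and the determinant is still nonzero, so we obtain a half-branch of $\mathcal R$. It differs from the first one. Indeed, for odd $a$ it lies on the other side of $\bar m$. For even $a$, coincidence would mean $\xi(-t)=\xi(t)$, against the minimality of $a$. The half-branches at each point are thus matched in pairs.

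The number of regular solutions is locally constant outside $E$. By the pairing, it has the same parity on both sides of each point of $E$. By Step 1 it is odd. $\square$

Singular solutions do occur.

**Proposition 4.8.** *Let $T=T_{(2b)}$ and $\varepsilon>0$, and suppose in addition to Assumption 2.1 that $\psi''>0$. There are $y^\dagger$ and $m$ for which $\Phi$ has an isolated singular zero.*

Along a kernel direction $\eta$ at such a zero, $\Phi(\bar\zeta+t\eta)=O(t^2)$. No Lipschitz error bound can hold there, whereas Theorem 4.5 applies.

*Proof.* For $(p,\lambda)\in Y\times\mathbb R$ set $u:=\theta(\lambda-p)$, $y:=y(u)$ and $\Upsilon(p,\lambda):=y+B(y)p$. Then $(u,y,p,\lambda)$ is a solution for the data $y^\dagger=\Upsilon(p,\lambda)$ and $m=\int_Du$, and every solution arises in this way. The map $\Upsilon:Y\times\mathbb R\to L^2(D)$ is analytic and Fredholm of index one.

Take $p=\lambda\omega$, where $\omega\in C_c^\infty(D)$ equals $1$ on a ball $D_0$. For $\lambda=0$ the form $q$ is positive definite. By the analytic Fredholm theorem, these solutions are regular outside a discrete set of values of $\lambda$. In a fixed two dimensional subspace of $C_c^\infty(D_0)$, choose $z$ with $\|z\|=1$ and $\int_DB(y)z=0$. Since $w=1/(2\varepsilon)$ on $D_0$, the function $v:=2\varepsilon B(y)z$ satisfies $\int_Dwv=0$ and
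$$q(v)=2\varepsilon\|B(y)z\|^2+1+\lambda\int_D\psi''(y)z^2.$$
This tends to $-\infty$ as $\lambda\to-\infty$, because $y$ is uniformly bounded. We have found a regular solution with indefinite $q$. Such a solution persists under small perturbations of $y^\dagger$.

The regular values of a smooth Fredholm map between separable Banach spaces are dense [18]. We may therefore assume that $\Upsilon^{-1}(y^\dagger)$ is an analytic curve. Continue our solution towards smaller $m$. The form $q$ remains indefinite as long as the solution is regular, but it is positive definite for small $m$. By properness, the branch accumulates at a singular solution. This point lies on a component of the curve on which the volume is a nonconstant analytic function. It is thus isolated among the solutions with the same volume. $\square$

### 4.6. Nonanalytic nonlinearities

Let $\psi_0\in C^1(\mathbb R)$ be nondecreasing with bounded derivative; this includes the nonlinearities of [3, Section 4]. Its convolution $\psi_\varepsilon$ with the Gaussian of variance $\varepsilon^2$ satisfies Assumption 2.1. With $T_{(2b)}$, Theorems 4.5, 4.7 and 5.1 then apply for every target. This additional regularization is consistent, by the argument of [3, Theorem 4.9].

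**Proposition 4.9.** *Let $\varepsilon_j\to0$, and let $\zeta_j$ be solutions for $T_{(2b)}$ with $\varepsilon=\varepsilon_j$ and $\psi=\psi_{\varepsilon_j}$. A subsequence converges weakly in $\mathcal E$ to a point which satisfies the first order conditions of (1.1) for $\psi_0$.*

*Proof.* Since $\psi_\varepsilon(0)$ and $\psi_\varepsilon'$ are uniformly bounded, $y_j$ and $p_j$ are bounded in $Y$. By (2.3) and $t_m=O(\varepsilon)$, the multipliers are bounded too. Along a weakly convergent subsequence, $y_j$ and $p_j$ converge uniformly. As $\psi_\varepsilon\to\psi_0$ in $C^1_{\rm loc}$, the state equation, the adjoint equation and the constraints pass to the limit. Finally, $u_j\to0$ pointwise where the limit of $\lambda_j-p_j$ is positive, and $u_j\to1$ where it is negative. $\square$

## 5. ALGORITHMIC ISSUES

### 5.1. Globalization

Let $\varepsilon>0$, fix $e$ as in Lemma 4.2(b), and take any $u_1\in U_{ad}$. We combine the deflated step with the generalized conditional gradient method [4]. Round $j=1,2,\dots$ consists of two parts.

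(a) For each pair of integers $1\le k,l\le j$ in turn, start the *run* $\zeta_0:=\zeta[u_j]$, $\zeta_{i+1}:=\mathcal D_k(\zeta_i)$, and write $s_i:=\|\zeta_{i+1}-\zeta_i\|$. Abandon the run as soon as a Newton system is singular or one of the following tests fails:
$$ls_0\le\tfrac12,\qquad s_i\le ls_{i-1}^2\quad(i\ge1),\qquad\|\Phi(\zeta_i)\|\le ls_i\quad(i\ge0).\tag{5.1}$$

(b) If all runs were abandoned, set $u_{j+1}:=u_j+t_j(\tilde u_j-u_j)$. Here $t_j$ is the largest of $1,\frac12,\frac14,\dots$ such that $F(u_{j+1})\le F(u_j)-\frac\varepsilon4t_j\|\tilde u_j-u_j\|^2$.

**Theorem 5.1.** *Let Assumption 2.1 hold and $\varepsilon>0$. If $T$ is $T_{(1)}$ or $T_{(2a)}$, suppose also that Assumption 4.1 holds at every solution. There are $j_*$ and $C$, depending on the data and on $\varepsilon$ but not on $u_1$, with the following properties.*

(a) *Some run in a round $j\le j_*$ is never abandoned, and it converges q-quadratically to a solution.*

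(b) *For $0<\delta\le\frac14$, an iterate with $\|\Phi(\zeta_i)\|\le\delta$ is produced after at most $C\log_2\log_2(1/\delta)$ Newton systems and $C$ state and adjoint equations have been solved.*

*Proof.* An iterate which passes the tests satisfies
$$\|\Phi(\zeta_i)\|\le ls_i\le2^{-2^i}.\tag{5.2}$$
A run which is never abandoned therefore converges to a solution $\zeta_\infty$. For $i\ge1$ we have $s_{i+1}\le s_i/4$, whence $\frac23s_i\le\|\zeta_i-\zeta_\infty\|\le\frac43s_i$. By (5.1) the convergence is q-quadratic.

Let $\bar\zeta$ be a solution, and take $k=k_0$ and $\mathcal M$ from Theorem 3.2. Consider a run which starts close to $\bar\zeta$, and set $\sigma_i:=\operatorname{dist}(\zeta_i,\mathcal M)$. As long as $\Phi(\zeta_i)\ne0$, (3.1) gives
$$\sigma_{i+1}\le C\sigma_i^2\le\sigma_i/2,\qquad\sigma_i/2\le s_i\le C\sigma_i,\qquad\|\Phi(\zeta_i)\|\le C\sigma_i.$$
If $\Phi(\zeta_i)=0$, then $s_i=0$ and all remaining tests hold trivially. Hence, for a suitable $l$, no run with parameters $(k,l)$ that starts in some open neighborhood of $\bar\zeta$ is abandoned.

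By Lemma 2.3(c), finitely many of these neighborhoods cover all solutions. Let $j_0$ bound their parameters. By Lemma 2.3(b), there is $\eta>0$ such that $\zeta[u]$ lies in one of them whenever $\|\tilde u-u\|\le\eta$.

Lemma 2.3(a) shows that $t_j\ge\min(1,\varepsilon/(4L))$. As $F$ is bounded on $U_{ad}$, we obtain $\sum_j\|\tilde u_j-u_j\|^2\le C_1$ over the completed rounds, with $C_1$ independent of $u_1$. A completed round $j\ge j_0$ must have $\|\tilde u_j-u_j\|>\eta$. This proves (a) with $j_*=j_0+\lceil C_1/\eta^2\rceil$.

At most $j_*^3$ runs are started, and each of their steps solves a bounded number of Newton systems. By (5.2), each run is abandoned or reaches the residual $\delta$ within $\lceil\log_2\log_2(1/\delta)\rceil+1$ steps. This proves (b). $\square$

### 5.2. Cost of a step

The number of Newton systems per step does not depend on the accuracy, but it grows quickly with $n$ and $k$. Locally one can take $n=\dim\ker D\Phi(\bar\zeta)$, and for $n=1$ the cost is $O(k\log(k+1))$ systems. The family of Lemma 4.2(b) may be much larger when $\varepsilon$ is small. All statements above concern exact arithmetic. The effect of rounding errors on the interpolation in Section 3.2 is not analyzed here.
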